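# A Memory Threshold for Deterministic Lipschitz Global Maximization on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-first algorithm of Murray and Stephens maximizes a Lipschitz function on an interval to within $\epsilon$ using a stack of $O(\log\frac1\epsilon)$ numbers. We ask how far memory can be cut if a deterministic algorithm must stay within a constant factor of the best possible number of evaluations, on every function whose slopes are at most half the supplied Lipschitz constant. With memory counted in words of $\log\frac1\epsilon$ bits, $(\log\frac1\epsilon)^{o(1)}$ words are shown to be insufficient, wherever the algorithm samples and whatever it stores. A new algorithm shows that $(\log\frac1\epsilon)^{\eta}$ words suffice for every fixed $\eta>0$.

## 1 Introduction

This paper is about the memory needed to locate the global maximum of a function without wasting evaluations. After scaling, the supplied Lipschitz constant is 1, and the objective lies in the class $\mathcal F$ of 1-Lipschitz functions $f:[0,1]\to\mathbb R$ with $f(0)=0$. Let $0<\epsilon\le\frac1{16}$ and $m=\lceil\log\frac1\epsilon\rceil$, where $\log$ is to base 2. A *word* is $m$ bits, about the length of the answer.

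**Definition 1.1** *For $k\ge1$, a $k$-word algorithm has at most $2^{km}$ states, one of them initial. A working state specifies a point $x$ at which to evaluate, and the next state is an arbitrary function of the present state and $f(x)$. A halting state specifies an output $x^*$. The algorithm is correct if, for every $f\in\mathcal F$, it halts with $f(x^*)>\max f-\epsilon$.*

Such an algorithm is deterministic and may depend on $\epsilon$ in any way. Only the memory carried from one evaluation to the next is limited. Models of this kind are used in convex optimization; see [10].

*Work* means the number of evaluations. We compare it with
$$I(f)=\int_0^1\frac{dx}{\Delta(x)},\qquad \Delta(x)=\max f+\epsilon-f(x).$$
Hansen, Jaumard and Lu [6] showed that the Piyavskii–Shubert algorithm [12, 13] has work $O(I(f))$, and that this order is best possible when the true Lipschitz constant is bounded away from the supplied one. See [1, 14] for higher dimensions.

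In our setting, suppose that $f$ is $\frac12$-Lipschitz. Let $z$ range over the evaluation points of a correct algorithm, its output and 0. The intervals $|x-z|<\Delta(z)$ must cover $[0,1]$, or the algorithm would fail on $\min_z(f(z)+|x-z|)$. Each contributes at most 4 to $I(f)$, so the work is at least $I(f)/4-2$.

The Piyavskii–Shubert algorithm stores a whole saw-tooth cover. Murray and Stephens [11] replaced the cover by a stack of $O(m)$ numbers, and found only a modest loss of work in experiments. In the worst case the loss is large. Answer 0 until their algorithm has finished the half of $[0,1]$ which it enters first, and hide a tent of height $\frac1{16}$ in the other half. The work is then of order $1/\epsilon$, while $I(f)=O(m)$. This raises the question of how little memory is compatible with work $O(I(f))$.

Our main result is a lower bound. Put
$$\lambda=\frac{\log m}{\log(k\log m)}.$$
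When $\lambda$ is large, every correct $k$-word algorithm has work $\Omega\big(I(f)\log\lambda/\log\log\lambda\big)$ on some $\frac12$-Lipschitz $f$. Conversely, for each fixed integer $r\ge1$, work $O(I(f))$ is attainable on all of $\mathcal F$ with $O(m^{1/r})$ words. Thus the stack size in [11] can be reduced to any fixed positive power of itself, and no further.

The closest earlier work concerns tree search. Helmert et al. [7] come within a logarithmic factor of best-first search using memory linear in the depth. For the heap selection problem of Karp, Saks and Wigderson [8], Borst et al. [3] prove a superlinear lower bound under limited memory. That bound charges for travel and demands an element of exact rank, so it does not apply to a maximizer, which may jump anywhere. For noisy Lipschitz bandits, logarithmically many bits give minimax regret up to logarithmic factors; see [9]. We know of no earlier memory lower bound for the present problem beyond the length of the answer.

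Section 2 describes the hard functions, and section 3 proves the lower bound. The algorithm is given in section 4.

## 2 Conceptual Adversary

The hard functions consist of nested terraces. Put $Q=m^5$. A *label* is a finite string $w$ of 1s and 2s, and its *height* is
$$H(w)=\frac1{24}\sum_{j=1}^{|w|}w_jQ^{1-j}.$$

**Definition 2.1** *A terrace tree is a finite rooted tree in which each node $\nu$ has a label and $s(\nu)\le Q/3$ numbered slots. The children of a node occupy different slots, and their labels properly extend its label. The root has the empty label and one slot.*

Such a tree defines a function $f$ as follows. The slot of the root is $[0,1]$. Any other node, with label $w$, has a *terrace* of $s(\nu)$ consecutive half-open slots of width $Q^{-|w|}$, centred in the slot which the node occupies. On an empty slot, $f$ equals the height of the node owning the slot. On an occupied slot, $f$ climbs by linear *ramps* from the parent's height at the ends of the slot to the child's height at the ends of the child's terrace.

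If the parent's label has length $\ell$, a ramp has length between $Q^{-\ell}/3$ and $Q^{-\ell}/2$, and it rises by at most $Q^{-\ell}/6$. Hence $f\in\mathcal F$ and $f$ is $\frac12$-Lipschitz.

Given a string $\omega$, call a label *sunk* if it disagrees with $\omega$ somewhere and has the letter 1 at the first disagreement. A tree is *ruled* by $\omega$ if every label is sunk or is a prefix of $\omega$. A *summit* is an extra node with label $\omega1$ and no slots, placed in an empty slot of a node which is not sunk. Its terrace is a single point.

The next lemma shows that the slots of a sunk node contribute almost nothing to $I(f)$.

**Lemma 2.2** *Let a terrace tree be ruled by $\omega$, where $Q^{-|\omega|}\ge24\epsilon$. Add a summit, and let $f$ be the resulting function. Then $f\le\max f-\epsilon$ outside the slot holding the summit, and*
$$I(f)\le40\Big(m\cdot\#\{\text{nodes}\}+\sum_{\nu\text{ not sunk}}s(\nu)\Big).\tag{1}$$

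**Proof:** Let $w$ be the label of a node other than the summit, and let $\ell=|w|$. If $w$ is a prefix of $\omega$, then $H(\omega1)-H(w)\ge Q^{-\ell}/24$. If $w$ is sunk, with first disagreement at $j\le\min(\ell,|\omega|)$, then
$$H(\omega1)-H(w)\ge\frac{Q^{1-j}}{24}\Big(1-\frac2{Q-1}\Big)\ge\frac{Q^{1-j}}{48}.$$
Both bounds are at least $\epsilon$, which proves the first claim. They also show that the empty slots of $\nu$ contribute at most $24s(\nu)$ to $I(f)$, and at most 16 if $\nu$ is sunk.

Now take a ramp of length $a$ in a slot of this node. Along it $\Delta$ falls linearly from some $D_0\in[Q^{-\ell}/24,1]$ to some $D_1\ge\epsilon$. Its contribution is
$$\frac{a\ln(D_0/D_1)}{D_0-D_1}\le\frac a{D_0}\Big(1+\ln\frac{D_0}{D_1}\Big)\le12(1+m).$$
At most two ramps lead up to each node, and (1) follows. ■

An evaluation *stops at* a node if it lies in an empty slot of that node. An empty slot is *free* if it contains no evaluation point so far. Adding nodes inside a free slot changes neither an earlier answer nor the node at which an earlier evaluation stops. An adversary can therefore grow the tree while the algorithm runs.

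The adversary will present a dilemma. The unresolved terraces lie at the ends of long corridors, too many for the algorithm to remember the way through them all.

- If the algorithm moves often between corridors, it must search them again.
- If it stays behind a few corridors, the adversary sinks everything found there recently, and builds replacements at a cost which is small beside the wasted work.

Either choice loses a little. Posing the dilemma at many scales at once makes the losses compound.

## 3 The Adversary

Fix a correct $k$-word algorithm, and suppose that $\lambda$ exceeds a large absolute constant. Since $\lambda\le\log m$, the number $m$ is then large too.

**Parameters.** For an integer $C\ge2$, put $\rho=1+\frac1{64C}$, and let $d$ be the least integer with $\rho^d\ge C$. Then $C\le d=O(C\log C)$. Take the largest $C$ for which $2^d\le\lambda/10$. Thus
$$C=\Omega(\log\lambda/\log\log\lambda),\qquad C\le d\le\log\log m.\tag{2}$$
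Put $\kappa=\lceil8k\log^2m\rceil$ and $n_d=C$. For $h=d,\dots,1$ define
$$K_h=\kappa n_h,\qquad n_{h-1}=CK_hn_h.$$
Let $E=n_0$ and $\tau_h=E/n_h$, so that $\tau_0=1$ and $\tau_h=CK_h\tau_{h-1}$. We have $C\kappa n_{h-1}=(C\kappa n_h)^2$ and $C^2\kappa\le(k\log m)^5$. Therefore
$$E\le(C^2\kappa)^{2^d}\le(k\log m)^{\lambda/2}=\sqrt m.\tag{3}$$
Let $M$ be the largest multiple of $E$ not exceeding $m/\log^2m$, and put
$$u=m^2,\qquad a_h=\rho^h\tau_hu,\qquad g_h=M/n_h,\qquad s_h=\lceil a_{h-1}/g_h\rceil.$$
For $1\le h\le d$ we have $m\le s_h\le m^4$, and
$$G:=K_hg_h=\kappa M\ge4km,\qquad a_h=CK_ha_{h-1}+\tfrac1{64}K_ha_{h-1}.\tag{4}$$

**Blocks.** A block of order 0 is a single node with $2u$ slots, called a *needle*.

A block of order $h\ge1$ begins with a *corridor of order $h$*, which is a chain of $g_h$ nodes called *gates*. Each gate has $s_h$ slots and one child, which occupies its *secret* slot. The child of the last gate is a *fork*. It has $K_{h-1}$ slots, each holding a block of order $h-1$, where $K_0=1$.

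Within a block, a child's label is its parent's label followed by 1. The number of levels in a block of order $h\ge1$ is
$$\ell_h=1+\sum_{j=1}^h(g_j+1)\le5g_h.$$

Let $W_h$ be the sum of $s(\nu)+m$ over a block of order $h$. Then $W_0\le3u$. The corridor and its fork contribute at most $a_{h-1}+g_h(m+1)+E+m\le2a_{h-1}$, so $W_h\le2a_{h-1}+K_{h-1}W_{h-1}$. By (4) and induction,
$$W_h\le5a_{h-1}\qquad(1\le h\le d).\tag{5}$$

The secret slots are read from a *table* fixed in advance. For $h\le d$, $i\le m$ and $j\le g_h$, it lists the secret slot of gate $j$ in the $i$th corridor of order $h$ to be built.

**The chart.** The adversary keeps its records in a fixed auxiliary tree, the *chart*. Its root has order $d+1$, each vertex of order $h+1\ge2$ has $K_h$ children of order $h$, and its leaves have order 1. There are at most $E$ leaves. Each vertex of order $h\le d$ has a *current corridor* of that order, and each leaf also has a *current needle*.

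Initially the slot $[0,1]$ holds a fork with label 1, whose $K_d$ slots hold blocks of order $d$. These blocks supply the current corridors and needles in the natural way. The string $\omega$ starts as the common label of the needles. To *plant* a block in a needle is to place it in the first free slot of that needle.

**Algorithm 3.1 (Adversary)**

*A round of order 0*, also called a *renewal*:

1. Answer evaluations from the present tree until $u$ of them, counted since the start of play, have stopped at one current needle.
2. Append 1 to $\omega$. Plant a new needle with label $\omega$ in that needle, and make it current in place of the old one.
3. The corresponding leaf of the chart and its ancestors are *touched*. The round is *kept*.

*A round of order $h$*, for $1\le h\le d$:

1. Append 1 to $\omega$. This letter is the *marker* of the round.
2. Play rounds of order $h-1$ until $CK_h$ of them have been kept.
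3. If at least $K_h$ vertices of order $h$ have been touched since this round began, the round is *kept*. Otherwise it is *cancelled*, as follows.
   - Change the marker to 2 and delete the letters after it.
   - For each touched vertex $v$ of order $h$, take the first leaf at or below its first untouched sibling. In the current needle of that leaf, plant a block of order $h$ with top label $\omega1$. Its corridors and needles become current for $v$ and the descendants of $v$.
   - When all these blocks have been planted, append $\ell_h$ ones to $\omega$.

*The play:* Play rounds of order $d$, breaking off immediately after the $E$th renewal. Plant a summit in the current needle of the first leaf.

Whenever the algorithm is running, and just before the summit is planted, the following hold.

*Assertion (1):* The tree is ruled by $\omega$, and the label of each current needle is a prefix of $\omega$. Every needle planted by a renewal inside a cancelled round is sunk.

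*Assertion (2):* The current needle of a leaf descends from the current corridors of that leaf and of its ancestors of order at most $d$.

*Assertion (3):* Each current needle has at least two free slots, and $Q^{-|\omega|}\ge24\epsilon$.

**Remarks:**

1. In step 3, touches made in cancelled subrounds count. On cancellation an untouched sibling exists, because each family has $K_h$ members and fewer than $K_h$ vertices were touched.
2. A finished round of order $h$ contains at least $\tau_h$ renewals, so at most $n_h$ such rounds finish. There are thus at most $E+\sum_hn_hK_h+1\le3E$ plantings.
3. Any $K_h$ blocks of order $h$ contain at most $d\tau_h$ corridors. At most $d(d+1)E\le m$ corridors are therefore built, and the table is large enough.

**Lemma 3.2** *The assertions hold, and the play reaches its $E$th renewal.*

**Proof of assertion (1):** Appending letters preserves prefixes and sunk labels. Consider a cancellation whose marker is at position $e$. A label sunk before position $e$ remains sunk, and a prefix shorter than $e$ remains a prefix. Every other label agrees with $\omega$ through position $e$, and so is sunk afterwards. This includes all labels created earlier in the round, since the first $e$ letters of $\omega$ did not change during it.

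A leaf at or below an untouched vertex of order $h$ has had the same current needle throughout the round. That needle's label is a prefix shorter than $e$, so it survives and is properly extended by the new labels. All other current needles are replaced, and the final extension of $\omega$ makes all the new labels prefixes.

**Proof of assertion (2):** A renewal places the new needle below the old one. A replacement block for $v$ is planted in a needle belonging to a sibling of $v$. It therefore lies below the current corridors of the proper ancestors of $v$.

**Proof of assertion (3):** A current needle has $2u$ slots. At most $u$ empty ones have been sampled, and at most $3E$ are occupied. This leaves two free slots at all times, so every planting is possible.

The total number of letters ever placed in $\omega$ is at most
$$1+\ell_d+E+\sum_{h=1}^d(n_h+1+n_h\ell_h)=O(dM)=o(m/\log m).$$
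Since $\log Q=5\log m$ and $\epsilon<2^{1-m}$, the assertion follows.

Finally, suppose that the algorithm halts while the adversary is waiting for a renewal. Put a summit in a free slot of a current needle, choosing a slot which does not contain the output. The run is unchanged, and by Lemma 2.2 the output is wrong. Nor can the wait last forever, since that would give an infinite run on a fixed member of $\mathcal F$. ■

We next choose a table which the algorithm cannot remember. Cutting a run into stretches and taking a union bound over their starting states is the method of Borodin and Cook [2]. Here the function also depends on the algorithm's past behaviour, so it might serve as extra memory. We exclude this by counting the possible plays.

The *script* of a play lists the $E$ leaves renewed and the slot number used in each planting. It determines the final terrace tree except for the secret slots. By (3), the number of scripts arising from all tables together is at most $E^E(2u)^{3E}\le2^m$. Any script $\sigma$ and any table $\xi$ define a function $f_{\sigma,\xi}$.

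**Lemma 3.3** *There is a table $\xi$ with the following property. Take any script $\sigma$, any $h$, and any $K_h$ corridors of order $h$ in its tree. Start the algorithm on $f_{\sigma,\xi}$ in any state. By the time it has sampled in the secret slot of every gate of these corridors, at least $K_ha_{h-1}/64$ evaluations have stopped at these gates.*

**Proof:** Choose the entries of $\xi$ independently and uniformly. Fix the script, the starting state and the corridors. For each of their $G$ gates $\nu$, let $X_\nu$ be the number of distinct slots of $\nu$ sampled before its secret slot is first sampled. Put $X_\nu=\infty$ if the secret slot is never sampled.

Let $\Gamma$ be a set of these gates, and fix all entries of the table outside $\Gamma$. We claim that the values $X_\nu$ for $\nu\in\Gamma$, if all finite, determine the secret slots on $\Gamma$.

To see this, simulate the run. Answer each evaluation by descending from the root and finding, at each node reached, which slot or ramp contains the point. At $\nu\in\Gamma$, a slot is secret exactly when it is the $(X_\nu+1)$th distinct slot of $\nu$ to be sampled. At any other node the occupied slots are already known. This reproduces the run and reveals every secret slot on $\Gamma$, proving the claim.

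Consequently
$$\Pr\big(X_\nu<s_h/32\text{ for all }\nu\in\Gamma\big)\le\big(\lceil s_h/32\rceil/s_h\big)^{|\Gamma|}\le16^{-|\Gamma|}.$$
The probability that at least half of the $G$ gates have $X_\nu<s_h/32$ is therefore at most $2^G16^{-G/2}=2^{-G}$.

There are at most $2^m$ scripts, $2^{km}$ states and $2^m$ sets of corridors. Since $G\ge4km$, some table avoids all these events. For that table, sampling all the secret slots requires at least
$$\frac G2\cdot\frac{s_h}{32}\ge\frac{K_ha_{h-1}}{64}$$
evaluations which stop at the gates. ■

**Theorem 3.4** *There are absolute constants $c,\lambda_0>0$ such that the following holds whenever $\lambda\ge\lambda_0$. For every correct deterministic $k$-word algorithm there is a piecewise linear, $\frac12$-Lipschitz $f\in\mathcal F$ on which its work is at least*
$$c\,\frac{\log\lambda}{\log\log\lambda}\,I(f).$$

**Proof:** Play Algorithm 3.1 with the table of Lemma 3.3. Let $f$ be the final function, and let $N$ be the work on $f$. All answers given during play agree with $f$. Each renewal consumes $u$ evaluations at a different needle, so
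$$N\ge Eu=C\tau_du.\tag{6}$$

We assign evaluations to rounds. A renewal *owns* the $u$ evaluations which caused it. A finished round of order $h\ge1$ owns whatever its kept subrounds of order $h-1$ own. If it is itself kept, it also owns the evaluations made during it which stop at gates of order $h$.

An evaluation stops at no more than one node, and ownership passes upwards only from kept rounds. Hence the cancelled rounds of all orders and the kept rounds of order $d$ own pairwise disjoint sets.

A kept round of order $h$ touches at least $K_h$ vertices of that order. By assertion (2), the algorithm samples during this round in every secret slot of their corridors. Apply Lemma 3.3 to the state in which the round began. Induction and (4) then show that

- a kept round of order $h$ owns at least $a_h$ evaluations;
- a cancelled round of order $h$ owns at least $CK_ha_{h-1}$ evaluations.

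We now bound the bracket in (1), taking the nodes in three groups.

*The initial tree and the summit.* The minimality of $d$ gives $K_da_{d-1}=\rho^{d-1}\tau_du/C<\tau_du$. By (5) and (6), these nodes contribute at most
$$u+5K_da_{d-1}\le6\tau_du\le6N/C.$$

*Replacement blocks.* By (5), the blocks planted on cancelling a round of order $h$ contribute at most $5K_ha_{h-1}$. This is at most $5/C$ times the number of evaluations which that round owns. Their total is thus at most $5N/C$.

*Needles planted by renewals.* Their number contributes $mE\le N/m\le N/C$. By assertion (1), the slots of such a needle count only if its renewal lies in no cancelled round. A kept round of order $d$ contains exactly $\tau_d$ such renewals. These have $2u\tau_d\le2a_d/C$ slots, giving at most $2N/C$ over all kept rounds of order $d$. The unfinished round of order $d$ contains at most $\sum_{h=1}^d\tau_h\le2\tau_d$ such renewals, giving at most $4N/C$ more.

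The bracket is therefore at most $18N/C$. Lemma 2.2 gives $N\ge C\,I(f)/720$, and the theorem follows from (2). ■

**Corollary 3.5** *If $k$ is bounded, or is at most a fixed power of $\log m$, then every correct deterministic $k$-word algorithm does $\Omega(\log\log m/\log\log\log m)$ times the work of Piyavskii–Shubert on some $\frac12$-Lipschitz function.*

**Proof:** Here $\log\lambda\sim\log\log m$, and Piyavskii–Shubert has work $O(I(f))$. ■

## 4 The Algorithm

We now show that any fixed positive power of $m$ words is enough. The algorithm uses sweeps like those of Evtushenko [4], under doubling budgets as in [7]. Its tolerance follows a walk which can afford some wrong steps, an idea familiar from noisy binary search [5].

Let $\gamma=2^{-m}/8$. All stored points and heights are multiples of $\gamma$. The algorithm keeps a point $x^*$ and the value $y$ of $f(x^*)$ rounded up to a multiple of $\gamma$. Both are initially 0.

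A *step at height $\theta$* from $x$ evaluates $f(x)$, puts $D=\theta-f(x)$, and moves right by the largest multiple of $\gamma$ not exceeding $D/2$. We shall always have $D\ge2\gamma$, so the length of the step is between $D/4$ and $D/2$. Along the step, $\theta-f$ lies between $D/2$ and $3D/2$.

A *sweep* of an interval with *tolerance* $\delta\ge4\gamma$ takes steps from its left end until it reaches or passes its right end. After each evaluation it updates $x^*$ and $y$ if $f(x)>y$, and then uses the height $\theta=y+\delta$. A step is *full* if it falls short of the right end.

Call $v$ a *ceiling* for a closed interval $J$ if $f<v$ and $f\le(v+y)/2$ on $J$. This remains true when $v$ or $y$ increases. After a sweep, $y+\delta$ is a ceiling for the part swept.

For $t>\max_Jf$, define the *mass*
$$\mu_t(J)=\int_J\frac{dx}{t-f(x)}.$$
A full step at height $\theta\ge t$ covers $\mu_t$-mass at least $\frac16$. A step at height $t$ covers $\mu_t$-mass at most 1.

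**Algorithm 4.1** *Fix an integer $p\ge2$. The procedure $\mathrm{refine}_r(J,v,\delta,b)$ takes an interval $J$, a tolerance $\delta$, a ceiling $v\le y+2^{p^r}\delta$ for $J$, and an integer $b\ge1$.*

If $r=0$, sweep $J$ with tolerance $\delta$ for at most $10b$ steps. Return $\min(v,y+\delta)$ if the sweep finishes, and $v$ otherwise.

If $r\ge1$, put $\beta=p^{r-1}b$ and $\delta_i=2^{ip^{r-1}}\delta$ for $0\le i\le p$. Keep a partition of $J$ into pieces $P$ with ceilings $v_P$, starting from $J$ with ceiling $v$. Set $i=0$ and repeat the following $30p$ times.

1. Select a piece $P$ with largest ceiling. If $v_P\le y+\delta$, leave the loop.
2. Sweep $P$ with tolerance $\delta_{i+1}$ for at most $2\beta$ steps.
3. If the sweep does not finish, cut $P$ after step $\beta$. Give the left part the ceiling $\min(v_P,y+\delta_{i+1})$ and the right part the ceiling $v_P$. Set $i\leftarrow\min(i+1,p-1)$.
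4. If the sweep finishes, set $v_P\leftarrow\mathrm{refine}_{r-1}\big(P,\min(v_P,y+\delta_{i+1}),\delta_i,3b\big)$.
   - (a) If $v_P\le y+\delta_i$, set $i\leftarrow\max(i-1,0)$.
   - (b) Otherwise take $\beta$ steps at height $v_P$ from the left end of $P$, without updating $y$, and cut $P$ there. Both parts get the ceiling $v_P$.

Return the largest ceiling in the partition.

**Lemma 4.2** *The procedure makes at most $10\cdot100^rp^rb$ evaluations. It returns a ceiling $t\le v$ for $J$ such that either $t\le y+\delta$, for the final value of $y$, or $\mu_t(J)\ge p^rb$.*

**Proof:** Let $r=0$. Since $v\le y+2\delta$, each step has $v-f(x)\le D+\delta\le2D$. Thus $v-f\le5D/2$ along it, and a full step covers $\mu_v$-mass at least $\frac1{10}$. If the sweep does not finish, then $\mu_v(J)\ge b$.

Now let $r\ge1$, and assume the result for $r-1$. In case 4(b) we have $\mu_{v_P}(P)\ge3\beta$, and $v_P-f\ge(v_P-y)/2>2\gamma$ on $P$. The $\beta$ steps are therefore legitimate and full, and both parts have $\mu_{v_P}$-mass at least $\beta/6$.

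All the assigned ceilings are valid, and the largest never increases. The work is at most
$$30p\,(3\beta+30\cdot100^{r-1}\beta)\le10\cdot100^rp\beta.$$

Suppose that the returned value satisfies both $t>y+\delta$ and $\mu_t(J)<p\beta$. Then all $30p$ iterations were performed. Call a piece *open* if its ceiling is at least $t$. Each selected piece is open, and an open piece remains at the end.

At any moment let $j$ be the largest index with $y+\delta_j<t$. It exists by our supposition. It is at most $p-1$, because $t\le v\le y+\delta_p$, and it never increases. We distinguish three kinds of iteration.

- An iteration is *irregular* if $j$ changes during it. There are fewer than $p$ of these.
- It is *heavy* if it cuts $P$ into two parts, each of $\mu_t$-mass at least $\beta/6$. The pieces ever formed are nested or non-overlapping, so $n$ heavy cuts yield at least $n$ non-overlapping intervals of this mass. There are thus fewer than $6p$ heavy iterations.
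- It is *closing* if it leaves no open piece in place of $P$.

Consider an iteration which is neither irregular nor heavy.

In case 3 we must have $i<j$. Otherwise all $2\beta$ steps would be full steps at heights at least $t$, and the cut would be heavy. Hence the left part is not open, and $i$ moves one place towards $j$.

In case 4(a), the iteration is closing if $i\le j$. If $i>j$, then $i$ moves one place towards $j$.

In case 4(b), the cut would be heavy if $v_P\ge t$. The iteration is therefore closing.

Thus only irregular or heavy iterations can increase the number of open pieces, and each adds at most one. There are consequently fewer than $7p$ closing iterations, and fewer than $14p$ iterations of the three kinds together.

Every other iteration decreases $|i-j|$ by one. This distance starts below $p$. It gains less than $p$ from changes of $j$, and less than $14p$ from changes of $i$. So there are fewer than $16p$ other iterations, and fewer than $30p$ in all. This is a contradiction. ■

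**Theorem 4.3** *For each integer $r$ with $1\le r\le\log m$, there is a correct deterministic algorithm which uses $O(rm^{1/r})$ words and has work $O(200^rI(f))$ on every $f\in\mathcal F$. The implied constants are absolute.*

**Proof:** Take $p=\lceil(m+2)^{1/r}\rceil$ and $\delta=4\gamma$. Then 2 is a ceiling for $[0,1]$, and $2\le2^{p^r}\delta$. Call $\mathrm{refine}_r([0,1],2,\delta,b)$ for $b=1,2,4,\dots$ until it returns some $t\le y+\delta$. At that point
$$\max f<t<f(x^*)+5\gamma<f(x^*)+\epsilon,$$
so $x^*$ may be output.

If a call returns $t>y+\delta$, the definition of a ceiling gives $t-\max f\ge(t-y)/2>\epsilon/8$. Hence $t-f\ge\Delta/8$, and Lemma 4.2 gives $p^rb\le8I(f)$. The doubling therefore ends with $p^rb\le\max(p^r,16I(f))$.

Now $p^r\le2^r(m+2)$. Also $I(f)\ge\ln(1+\frac1{2\epsilon})=\Omega(m)$, since $\Delta(x)$ is at most $\epsilon$ plus the distance from $x$ to a maximizer. Summing the bounds of Lemma 4.2 over the calls gives the stated work.

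Each of the $r$ levels of recursion holds $O(p)$ pieces. Points, ceilings and counters take $O(m)$ bits each, and tolerances are stored by their exponents. This gives the stated memory. ■

**Corollary 4.4** *Let $k=k(\epsilon)\ge1$. Correct deterministic $k$-word algorithms with work $O(I(f))$, uniformly over $f\in\mathcal F$ and small $\epsilon$, exist if and only if*
$$\liminf_{\epsilon\to0}\frac{\log k}{\log\log(1/\epsilon)}>0.$$
*The same criterion holds if the work is instead required to be within a constant factor of the best possible, or of that of Piyavskii–Shubert, on every $\frac12$-Lipschitz $f\in\mathcal F$.*

**Proof:** If the lower limit is positive, apply Theorem 4.3 with a sufficiently large fixed $r$. Otherwise $\lambda\to\infty$ along a sequence of tolerances, and Theorem 3.4 applies. On $\frac12$-Lipschitz functions the three benchmarks agree up to constant factors, as noted in section 1. ■

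## 5 Summary

For deterministic maximization on an interval, work $O(I(f))$ is attainable with $(\log\frac1\epsilon)^\eta$ words for every fixed $\eta>0$. It is not attainable with $(\log\frac1\epsilon)^{o(1)}$ words. In particular, no deterministic method with a bounded number of $O(\log\frac1\epsilon)$-bit variables attains it.

The threshold is sharp, but the size of the overhead is not determined. With $O(m^{1/r})$ words, for large fixed $r$ and small $\epsilon$, the best factor is at least of order $\log r/\log\log r$ and at most exponential in $r$. The adversary adapts to the run, so the lower bound makes no claim about randomized algorithms.

## References

[1] F Bachoc, T Cesari and S Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021. arXiv:2102.01977.

[2] A Borodin and S Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 11:287–297, 1982.

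[3] S Borst, D Dadush, S Huiberts and D Kashaev. A nearly optimal randomized algorithm for explorable heap selection. arXiv:2210.05982, 2022.

[4] Y G Evtushenko. Numerical methods for finding global extrema (case of a non-uniform mesh). *USSR Comp. Math. and Math. Phys.*, 11:38–54, 1971.

[5] U Feige, P Raghavan, D Peleg and E Upfal. Computing with noisy information. *SIAM J. Comput.*, 23:1001–1018, 1994.

[6] P Hansen, B Jaumard and S-H Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Math. Oper. Res.*, 16:334–350, 1991.

[7] M Helmert, T Lattimore, L H S Lelis, L Orseau and N R Sturtevant. Iterative budgeted exponential search. *IJCAI*, 2019. arXiv:1907.13062.

[8] R M Karp, M Saks and A Wigderson. On a search problem related to branch-and-bound procedures. *FOCS*, 1986.

[9] Z Lyu and Z Huang. Memory–batch tradeoffs in Lipschitz bandits. arXiv:2608.07922, 2026.

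[10] A Marsden, V Sharan, A Sidford and G Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022. arXiv:2203.15260.

[11] R Murray and C Stephens. A depth-first Lipschitz based global maximization algorithm. Report No. 102, Department of Mathematics and Statistics, University of Canterbury, 1993.

[12] S A Piyavskii. An algorithm for finding the absolute extremum of a function. *USSR Comp. Math. and Math. Phys.*, 12:57–67, 1972.

[13] B O Shubert. A sequential method seeking the global maximum of a function. *SIAM J. Numer. Anal.*, 9:379–388, 1972.

[14] R Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
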